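\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\I}{\bm{I}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\iu}{\mathrm{i}}

\title{The Minimum NTK Eigenvalue Factorizes into an Architecture Score\\ and a Data Term under Activation and Skip Connection Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum eigenvalue of the Neural Tangent Kernel (NTK) has been proposed as a train-free criterion for choosing the activation function and the skip connection of every layer. We ask whether the resulting choice depends on the data. Let $\Lambda$ be the least nonzero eigenvalue of the negated, centered Euclidean distance matrix of the inputs. We give an explicit score $c$, depending only on the architecture, such that the minimum eigenvalue is $(c+o(1))\Lambda$ as $\Lambda\to0$, apart from an effect of antipodal inputs that we quantify sharply. The estimates are deterministic, and their constants depend neither on the sample size nor on the dimension. For $N$ nonnegative inputs, one pair at distance $o(1/\log N)$ already forces the ranking to follow $c$. More generally, when $c>0$, the inverse NTK matrix is $1/c$ times a matrix common to all architectures, up to an entrywise error that is only logarithmic for such inputs. We then solve search problems that earlier bounds cannot decide. The best arrangement of ReLU and LeakyReLU is a mixture over an explicit range of depths, and a skip connection can lower the eigenvalue. The main tool is a Cram\'er--Rao type inequality for the Laplace kernel.
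\end{abstract}

\section{Introduction}

Neural Architecture Search (NAS) selects a network from a prescribed family \citep{zoph,darts}. Since training every candidate is expensive, train-free methods rank the candidates by a statistic of the untrained network, often one derived from the Neural Tangent Kernel (NTK) of \citet{jacot}.

\citet{zhu} study the family in which each layer has one of five activation functions and may have a skip connection. They bound the minimum eigenvalue $\lmin(\bm K)$ of the NTK matrix, relate it to generalization, and propose to search for the architecture that maximizes it. As they point out, their bounds for different activations overlap, so the maximizer is not identified. Their algorithm, Eigen-NAS, uses the normalized trace of $\bm K$ in its place. At infinite width and on unit vectors, that trace is the same for all data sets, whereas $\lmin(\bm K)$ is very sensitive to the inputs. This suggests a question: \emph{Does the architecture with the largest minimum eigenvalue depend on the data?}

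In general it does. We show that the dependence disappears when the inputs are closely spaced, which is the case in which a small eigenvalue is a concern. Our contributions are the following.

i) We attach two explicit numbers $c\ge|c_-|$ to each architecture and one number $\Lambda$ to each data set. We prove that $\lmin(\bm K)$ lies between $(c-|c_-|)\Lambda$ and $c\Lambda$, up to $\mathcal O(\Lambda^2)$, for every finite set of unit vectors in every dimension. Both leading constants are optimal (Theorem~\ref{thm:min}).

ii) We show that the loss $|c_-|$ is caused only by antipodal inputs. Away from them we determine every entry of $\bm K^{-1}$ and the lower part of the spectrum of $\bm K$ from $c$ and the distance matrix (Theorem~\ref{thm:inv}).

iii) We deduce that $\lmin(\bm K)$ ranks architectures by $c$. This holds, for example, for nonnegative inputs with one near-duplicate pair and for large samples from a bounded density (Corollary~\ref{cor:rank}).

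iv) We use the score to find the best arrangement of ReLU and LeakyReLU at every depth, to compare early with late skip connections, and to exhibit a harmful skip connection (Section~\ref{sec:search}).

{\bf Technical challenges.}
To compare two architectures we need the leading constant of $\lmin(\bm K)$ on the same data. An expansion of the kernel near the diagonal suggests that constant but does not prove it. Most pairs of inputs may be far apart, and the remainder matrix can have norm of order $N$, while the eigenvalue tends to zero. Gershgorin's theorem and Fourier minorants lose factors that grow with $N$ or with the dimension. We avoid these losses by comparing inverses. An integration by parts shows that the inverse of a Laplace kernel matrix is close to the inverse of the centered distance matrix, and a convexity argument carries this over to the whole search space.

\section{Related work}

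{\bf Train-free NAS:}
NTK statistics guide the search in KNAS \citep{knas}, TE-NAS \citep{tenas} and NASI \citep{nasi}. The last work argues that its criterion, which is based on the trace, is insensitive to the data. \citet{connect} relate bounds on the minimum eigenvalue to the connectivity of a network. Our search space and objective are those of \citet{zhu}.

{\bf The minimum eigenvalue of NTK:}
For random inputs of high dimension, see \citet{nguyen} and \citet{montanari}. For arbitrary inputs, the bounds we know of are stated through the separation $\delta$. \citet{panigrahi} showed that activations with a kink behave much better than smooth ones. \citet{karhadkar} obtained bounds polynomial in $\delta$ for shallow and deep ReLU networks. \citet{song} found the sharp worst-case order $\delta/\sqrt{\log N}$ for the shallow ReLU derivative kernel on projectively separated inputs, and \citet{becchetti} treat other homogeneous activations. \citet{marreddy} study the small eigenvalue created by a close pair. Such bounds do not determine the eigenvalue of a general data set up to a factor $1+o(1)$, which a ranking requires.

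{\bf NTK, the Laplace kernel and distance matrices:}
The ReLU NTK and the Laplace kernel have the same reproducing kernel Hilbert space \citep{geifman,chenxu,bietti}. The last two works derive this from the singularities of the kernel at $\pm1$. Our Proposition~\ref{prop:coef} follows their idea, and for plain ReLU networks $c$ is, up to normalization, the coefficient they compute. Equivalent kernels have kernel matrices that agree up to constant factors \citep{haas,wenzel}. The result closest to ours is the flat limit of \citet{flat}. When a \emph{fixed} configuration is shrunk to a point, the small eigenvalues of an exponential kernel matrix become proportional to those of the centered distance matrix. We need neither a fixed configuration nor a small diameter. The quantity $\Lambda$ itself is classical in interpolation theory \citep{schoenberg,ball}.

\section{Problem Settings}

\emph{Notation:} We write $\circ$ for the Hadamard product, $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean or operator norm, and $\one$ for the all-ones vector. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. $Z$ is a standard Gaussian variable.

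\subsection{Neural Networks and Search Space}

A network of depth $L$ has $n=L-1\ge2$ hidden layers of width $m$:
\begin{equation}\label{eq:net}
\bm f_0=\bm x,\qquad
\bm f_l=\sqrt{2/m}\;\sigma_l(\bm W_l\bm f_{l-1})+\alpha_l\bm f_{l-1}\quad(1\le l\le n),\qquad
f=\langle\bm W_L,\bm f_n\rangle .
\end{equation}
The weights are independent standard Gaussians. The variable $\alpha_l\in\{0,1\}$ switches on a skip connection around layer $l$, and $\alpha_1=0$. (Our $\alpha_l$ is $\alpha_{l-1}$ in \citet{zhu}.) Each $\sigma_l$ is taken from Table~\ref{tab:act}, and $J_l$ denotes the jump of $\sigma_l'$ at the origin. An \emph{architecture} is a pair $\mathsf a=(\bm\sigma,\bm\alpha)$. We call it \emph{exceptional} if $\sigma_1,\dots,\sigma_{n-1}$ are all odd and $J_n>0$.

\begin{table}[t]
\centering
\caption{The five activation functions. The slope $\eta\in(0,1)$ is fixed.}
\label{tab:act}
\begin{tabular}{c|ccccc}
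\toprule
 & ReLU & LeakyReLU & Sigmoid & Tanh & Swish\\
\midrule
$\sigma(x)$ & $\max(0,x)$ & $\max(\eta x,x)$ & $\frac1{1+e^{-x}}-\frac12$ & $\tanh x$ & $\frac{x}{1+e^{-x}}$\\[3pt]
jump $J$ & $1$ & $1-\eta$ & $0$ & $0$ & $0$\\
odd & no & no & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Search Objective}

On the unit sphere, the infinite-width NTK is a function $K(\rho)$ of the inner product $\rho$. Given inputs $X=(\bm x_1,\dots,\bm x_N)$, let $\bm K=[K(\langle\bm x_i,\bm x_j\rangle)]_{i,j}$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. The search maximizes $\lmin(\bm K)=\lambda_1$ over architectures of a given depth.

\section{Main result}

We define the quantities attached to the data in Section~\ref{ssec:ass} and those attached to the architecture in Section~\ref{ssec:ntk}. The theorems follow, and their proofs are in the appendix.

\subsection{Assumptions}\label{ssec:ass}

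\begin{assumption}\label{ass:data}
The inputs $\bm x_1,\dots,\bm x_N\in\mathbb R^d$ are distinct unit vectors, and $N\ge2$.
\end{assumption}

Let $\bm D=[\|\bm x_i-\bm x_j\|]_{i,j}$ and $\bm\Pi=\I-\one\one^\top/N$. The matrix $-\bm\Pi\bm D\bm\Pi$ is positive definite on $\one^\perp$ \citep{schoenberg}. Let $\Lambda_1\le\dots\le\Lambda_{N-1}$ be its eigenvalues there, put $\Lambda_N=\infty$, and define
\[
\Lambda=\Lambda_1=\min_{\bm v\perp\one,\ \|\bm v\|=1}\big(-\bm v^\top\bm D\bm v\big),
\qquad \bm Q=(-\bm\Pi\bm D\bm\Pi)^{+},
\]
where $+$ denotes the pseudo-inverse. Testing on the closest pair gives $\Lambda\le\delta:=\min_{i\ne j}\|\bm x_i-\bm x_j\|\le2$. We measure antipodal structure by
\[
\Delta=\min_{i,j,k:\ k\ne i}\max\big\{\|\bm x_i+\bm x_j\|,\ \|\bm x_i-\bm x_k\|\big\},
\qquad
\Delta_0=\min_{i,j}\|\bm x_i+\bm x_j\| .
\]

{\bf Remark:} We have $\max(\delta,\Delta_0)\le\Delta\le2$. The number $\Delta$ is small only if some input has both a near-duplicate and a near-antipode. Inputs with nonnegative entries, such as normalized raw images, have $\Delta\ge\Delta_0\ge\sqrt2$.

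\subsection{Recursive NTK and the architecture score}\label{ssec:ntk}

Start from $A_0(\rho)=G_0(\rho)=\rho$ and $\nu_0=0$, and write $q_l=A_l(1)$. For $l\ge1$, let $(U,V)$ be a centered Gaussian pair with variances $q_{l-1}$ and covariance $A_{l-1}(\rho)$, and set
\[
G_l=2\E[\sigma_l(U)\sigma_l(V)],\quad
\dot G_l=2\E[\sigma_l'(U)\sigma_l'(V)],\quad
\mu_l=\sqrt2\,\E[\sigma_l(U)],\quad
\nu_l=\mu_l+\alpha_l\nu_{l-1}.
\]
We treat two versions of the recursion:
\begin{align*}
\text{(Z)}\qquad A_l&=G_l+\alpha_lA_{l-1}, & B_l&=G_l;\\
\text{(N)}\qquad A_l&=G_l+\alpha_l(A_{l-1}+2\mu_l\nu_{l-1}), & B_l&=A_l.
\end{align*}
In both, the kernel of the network cut after $l$ hidden layers is
\begin{equation}\label{eq:K}
K_l=B_l+\sum_{j=1}^{l}B_{j-1}\dot G_j\prod_{p=j+1}^{l}(\dot G_p+\alpha_p),\qquad K=K_n .
\end{equation}

{\bf Remark:} Version (Z) is the kernel in Lemma~1 of \citet{zhu}. Version (N) is what the standard infinite-width rules \citep{yang} give for \eqref{eq:net}. It differs in two places. The branch and the shortcut can both have nonzero coordinate means, which produces $2\mu_l\nu_{l-1}$. Also, the gradient in $\bm W_{l+1}$ involves all of $\bm f_l$, including the shortcut. The versions coincide when $\bm\alpha=\bm0$. We take the recursions as definitions, and all statements hold for both unless we say otherwise.

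\begin{definition}[Score]\label{def:score}
Let $s_l=\dot G_l(1)$, $P_l=\prod_{j\le l}(s_j+\alpha_j)$ and $T_l=K_l(1)$, so that $P_0=T_0=1$. The \emph{score} of the architecture is
\begin{equation}\label{eq:score}
c=\frac1\pi\sum_{l=1}^{n}J_l^2\,\sqrt{\frac{P_{l-1}}{q_{l-1}}}\;T_{l-1}\,\frac{P_n}{P_l}.
\end{equation}
If $j$ is the first layer whose activation is not odd, the \emph{antipodal score} is
\begin{equation}\label{eq:anti}
c_-=\frac{J_j^2}{\pi}\sqrt{\frac{P_{j-1}}{q_{j-1}}}\;T_{j-1}\prod_{p=j+1}^{n}\big(\dot G_p(-1)+\alpha_p\big).
\end{equation}
If there is no such layer, $c_-=0$.
\end{definition}

Computing $c$ takes $\mathcal O(L)$ one-dimensional Gaussian integrals and no data. It is positive exactly when some layer uses ReLU or LeakyReLU. For comparison, the normalized trace of $\bm K$ is $T_n$.

\subsection{Minimum Eigenvalue of NTK for arbitrary data}

\begin{theorem}\label{thm:min}
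For every architecture we have $|c_-|\le c$, and there is a constant $C$ such that, for all $N$, $d$ and $X$ satisfying Assumption~\ref{ass:data},
\[
(c-|c_-|)\,\Lambda-C\Lambda^2\ \le\ \lmin(\bm K)\ \le\ c\,\Lambda+C\Lambda^2 .
\]
Each bound is attained up to $\mathcal O(\Lambda^2)$ along a sequence of data sets with $\Lambda\to0$.
\end{theorem}

{\bf Remark:} The window is narrow for deep networks. With ReLU in all layers and no skip connections, $c=L(L-1)/(2\pi)$ and $|c_-|\le1/\pi$. The window closes if the first activation that is not odd is Swish. An architecture with only smooth activations has $\lmin(\bm K)=\mathcal O(\Lambda^2)$, however large its trace is.

\subsection{Inverse and lower spectrum of NTK}

Put $\mathcal E=1$ if $c_-=0$, and $\mathcal E=\Delta^{-1}\log(eN/\Lambda)$ otherwise. For an exceptional architecture, replace $\Delta$ by $\Delta_0$ and assume $\Delta_0>0$.

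\begin{theorem}\label{thm:inv}
For every architecture with $c>0$ there is a constant $C$ such that, for all $N$, $d$ and $X$ satisfying Assumption~\ref{ass:data}, the matrix $\bm K$ is invertible and
\begin{align}
\max_{i,j}\Big|(\bm K^{-1})_{ij}-\frac{Q_{ij}}{c}\Big|&\le C\mathcal E,\label{eq:entry}\\
\sum_{j=1}^{r}\Big|\frac1{\lambda_j}-\frac1{c\Lambda_j}\Big|&\le Cr\,\mathcal E\qquad(1\le r\le N).\label{eq:spec}
\end{align}
\end{theorem}

{\bf Remark:}
$(i)$ The entries of $\bm Q$ can be as large as $1/(2\Lambda)$, so \eqref{eq:entry} identifies the singular part of $\bm K^{-1}$. Up to a scalar, it is the same for all these architectures.\\
$(ii)$ The form of the bounds cannot be improved. In Appendix~\ref{app:sharp} we give data with $\mathcal E=\mathcal O(\log N)$ for which both $\|\bm K^{-1}-\bm Q/c\|$ and a single term of \eqref{eq:spec} are at least of order $N$.\\
$(iii)$ The generalization bound of \citet{zhu} is stated through $\bm y^\top\bm K^{-1}\bm y/N$. Independent centered label noise of unit variance adds $\tr(\bm K^{-1})/N=\tr(\bm Q)/(cN)+\mathcal O(\mathcal E)$ to its expectation. The score thus also governs the noise part of that quantity.

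\subsection{Connection to architecture search}

Let $\varepsilon(X)=\Lambda\log(eN/\Lambda)/\Delta$.

\begin{corollary}\label{cor:rank}
Fix $L$ and $\eta$. There are $C,\varepsilon_0>0$ such that the following holds for all $N$, $d$ and $X$ satisfying Assumption~\ref{ass:data}. Every non-exceptional architecture $\mathsf a$ of depth $L$ satisfies
\[
\Big|\frac{\lmin(\bm K_{\mathsf a})}{\Lambda}-c(\mathsf a)\Big|\le C\varepsilon(X).
\]
If $\varepsilon(X)\le\varepsilon_0$, then $\lmin(\bm K_{\mathsf a})>\lmin(\bm K_{\mathsf a'})$ for every $\mathsf a'$ of depth $L$ with $c(\mathsf a')<c(\mathsf a)$. The same holds for exceptional $\mathsf a$ with $\Delta_0$ in place of $\Delta$. Moreover:
\begin{enumerate}
\item for inputs with nonnegative entries, in any dimension, $\varepsilon(X)\le\delta\log(eN/\delta)$, also with $\Delta_0$ in place of $\Delta$;
\item for i.i.d.\ inputs with a bounded density on the sphere of $\mathbb R^d$, with $d\ge2$ fixed, $\varepsilon(X)=\mathcal O(N^{-1/(2d-2)}\log N)$ in probability.
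\end{enumerate}
\end{corollary}

{\bf Remark:} Some condition on the data is needed. On orthonormal inputs, an architecture with $c=0$ can beat one with $c>0$ (Appendix~\ref{app:sharp}).

\subsection{Proof sketch}

We first show that the Taylor coefficients of $K(\rho)$ are $c+(-1)^kc_-$ times those of $-\sqrt{2-2\rho}$, with an error that is smaller by a factor $\mathcal O(1/k)$ (Proposition~\ref{prop:coef}). Suppose that $c_-=0$. We construct a modified Laplace kernel $H$ whose coefficients fall short of those of $-\sqrt{2-2\rho}$ by a relative amount of order at least $1/k$ (Lemma~\ref{lem:H}). This gives, for a constant $\kappa$,
\[
\bm0\preceq\bm K/c-\bm H\preceq\kappa\,(-\bm D-\bm H)\qquad\text{on }\one^\perp .
\]
So $\bm K/c$ is close to $-\bm D$ wherever $\bm H$ is. The central step is the inequality $\bm H^{-1}\preceq\bm Q\circ\bm M+t\I$, where $\bm M$ is a correlation matrix and $t$ is the inverse bandwidth (Lemma~\ref{lem:CR}). A Hadamard product with $\bm M$ preserves the diagonal and does not increase sums of top eigenvalues. Together with $\bm Q\preceq\bm H^{-1}$, this yields \eqref{eq:entry} and \eqref{eq:spec} (Lemma~\ref{lem:transfer}). When $c_-\ne0$, we take $t$ large enough to confine the antipodal term to isolated inputs.

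\section{Solving the search problem}\label{sec:search}

We now compare architectures exactly. None of those below is exceptional. By Corollary~\ref{cor:rank}, each strict inequality between their scores is an inequality between minimum eigenvalues on \emph{every} data set with $\varepsilon(X)\le\varepsilon_0$.

\subsection{Activation function search}

\begin{theorem}\label{thm:act}
Let $\bm\alpha=\bm0$ and let every $\sigma_l$ be ReLU or LeakyReLU. Then
\begin{equation}\label{eq:plain}
c=\frac{s_1\cdots s_n}{\pi}\sum_{l=1}^{n}l\,\frac{J_l^2}{s_l},
\end{equation}
with $s_l=1$ for ReLU and $s_l=1+\eta^2$ for LeakyReLU. The score is maximized by LeakyReLU in the first $j^\star$ layers and ReLU in the others, where $j^\star$ is the largest $j\in\{0,\dots,n\}$ with
\begin{equation}\label{eq:jstar}
2j\big(2+\eta^2(j+1)\big)\le\eta(1+\eta^2)L(L-1).
\end{equation}
The maximizer is unique unless equality holds at $j^\star$. The pure ReLU network is optimal if and only if $\eta L(L-1)\le4$. The pure LeakyReLU network is optimal if and only if $\eta(1-\eta)^2L\ge4$, which requires $L\ge27$.
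\end{theorem}

{\bf Remark:} For $L=10$, the optimum has no LeakyReLU layer when $\eta=0.01$ and two when $\eta=0.1$. The trace prefers LeakyReLU everywhere. The lower bound of \citet{zhu}, when nonzero, prefers ReLU first and LeakyReLU afterwards, which is the reverse of the optimal order. That bound also singles out the first activation, whereas in \eqref{eq:plain} the kink of layer $l$ has weight $l$. Their DARTS experiment, which slightly favors ReLU over LeakyReLU, is in line with the score for small $\eta$.

\subsection{Skip connection search}

\begin{theorem}\label{thm:skip}
\begin{enumerate}
\item Let all $n=2k+1$ layers use ReLU. Let $c_{\rm early}$ be the score with skip connections around layers $2,\dots,k+1$ only, and $c_{\rm late}$ the score with skip connections around layers $k+2,\dots,2k+1$ only. As $k\to\infty$,
\[
\frac{c_{\rm early}}{c_{\rm late}}\to\frac{13}{17}\quad\text{in version (Z)},
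\qquad
\frac{c_{\rm early}}{c_{\rm late}}=\Theta(k^2)\quad\text{in version (N)}.
\]
\item For $\bm\sigma=(\mathrm{Tanh},\mathrm{ReLU},\mathrm{Tanh})$, adding a skip connection around the second layer strictly decreases the score, in both versions.
\end{enumerate}
\end{theorem}

{\bf Remark:} The simulations of \citet{zhu}, which use version (Z), favor the second half of the network. Part~1 accounts for this at large depth, and shows that the kernel of \eqref{eq:net} has the opposite preference. Part~2 is not visible in their bounds, which are nondecreasing in every $\alpha_l$.

\section{Conclusion}

On closely spaced data, the minimum NTK eigenvalue is to leading order an architecture score times an eigenvalue of the distance matrix, unless antipodal inputs interfere. The score separates architectures whose earlier bounds overlap, and it reduces the search to a computation without data. For the same reason, in this regime the criterion cannot adapt the architecture to the task.

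Our results have three limitations. They concern infinite width, and we report no experiments. The constants $C$ and $\varepsilon_0$ depend on the depth in a way that we do not track. Finally, although \eqref{eq:score} covers the whole search space, we have maximized it in closed form only on the subspace of Theorem~\ref{thm:act}.

\newpage
\appendix
\section*{Appendix introduction}
\begin{itemize}
\item Appendix~\ref{app:back} collects standard facts.
\item Appendix~\ref{app:coef} computes the Taylor coefficients of the NTK.
\item Appendix~\ref{app:laplace} compares the Laplace kernel with the distance matrix. It does not involve networks.
\item Appendix~\ref{app:main} proves Theorems~\ref{thm:min} and~\ref{thm:inv} and Corollary~\ref{cor:rank}, and gives the examples.
\item Appendix~\ref{app:search} proves Theorems~\ref{thm:act} and~\ref{thm:skip}.
\end{itemize}

\section{Background}\label{app:back}

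\subsection{Matrices}

By the Schur product theorem, $\bm R_k=[\langle\bm x_i,\bm x_j\rangle^k]_{i,j}$ is a correlation matrix for each $k\ge0$. Coefficientwise inequalities between power series therefore give inequalities between kernel matrices. Since $\bm R_0=\one\one^\top$, the constant coefficient plays no role for quadratic forms on $\one^\perp$. The binomial series gives
\begin{equation}\label{eq:b}
-\sqrt{2-2\rho}=-\sqrt2+\sum_{k\ge1}b_k\rho^k,\qquad
b_k=\frac{\Gamma(k-\frac12)}{\sqrt{2\pi}\,k!}=\Theta(k^{-3/2}).
\end{equation}
Thus $-\bm D=\sum_{k\ge1}b_k\bm R_k$ as a quadratic form on $\one^\perp$. Also $(k+1)b_{k+1}=(k-\frac12)b_k$, so $kb_k$ is decreasing.

For a symmetric matrix $\bm A$, let $S_r(\bm A)$ be the sum of its $r$ largest eigenvalues. By Ky Fan's principle, $S_r(\bm A)$ is the maximum of $\tr(\bm Y\bm A)$ over $\bm0\preceq\bm Y\preceq\I$ with $\tr\bm Y=r$. Hence $S_r$ is monotone and convex. For a correlation matrix $\bm M$, the map $\bm Y\mapsto\bm Y\circ\bm M$ preserves these constraints, and $\tr(\bm Y(\bm A\circ\bm M))=\tr((\bm Y\circ\bm M)\bm A)$. This gives the inequalities of \citet{bapat}:
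\begin{equation}\label{eq:BS}
S_r(\bm A\circ\bm M)\le S_r(\bm A),\qquad \lmin(\bm A\circ\bm M)\ge\lmin(\bm A).
\end{equation}

\subsection{Dual activations}

Fix an activation $\sigma$ and $q>0$. For standard Gaussians $Z,Z'$ with correlation $w$, let
\[
g(w)=2\E[\sigma(\sqrt qZ)\sigma(\sqrt qZ')],\qquad
\dot g(w)=2\E[\sigma'(\sqrt qZ)\sigma'(\sqrt qZ')].
\]
By the Hermite expansion, both are power series with nonnegative summable coefficients, and $g'=q\dot g$ \citep{daniely}. We regard them as functions on the closed unit disc.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item For ReLU and LeakyReLU, $\dot g(w)=\dot g(1)-\frac{J^2}{\pi}\arccos w$. For the other three activations, $g$ and $\dot g$ are $C^\infty$ on the closed disc.
\item The function $\dot g$ is not constant. For $|w|\le1$ we have $|g(w)|<g(1)$, unless $w=1$, or $w=-1$ and $\sigma$ is odd.
\end{enumerate}
\end{lemma}

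\begin{proof}
1. The variables $Z,Z'$ have opposite signs with probability $\arccos(w)/\pi$. For negative slope $\eta\in[0,1)$ this gives $\dot g=1+\eta^2-(1-\eta)^2\arccos(w)/\pi$. For the other activations, all derivatives of positive order are bounded, so $g^{(j)}(1)=2q^j\E[\sigma^{(j)}(\sqrt qZ)^2]<\infty$ for all $j$. Every differentiated series then converges absolutely on the closed disc.

2. In all five cases $\sigma'(x)+\sigma'(-x)>0$ for $x\neq0$, so $g'(0)=2q(\E\sigma'(\sqrt qZ))^2>0$. If $\sigma$ is not odd, then $\sigma(x)+\sigma(-x)>0$ for $x\ne0$, so $g(0)>0$. If $\sigma$ is odd, then $x\sigma''(x)<0$ for $x\ne0$. Hence $\E\sigma'''(\sqrt qZ)=q^{-1/2}\E[Z\sigma''(\sqrt qZ)]\ne0$ and $g'''(0)>0$. The claim on $|g|$ is now the equality case of the triangle inequality. Finally, $\dot g(1)-\dot g(0)$ is twice the variance of $\sigma'(\sqrt qZ)$, which is positive.
\end{proof}

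\section{The Taylor coefficients of NTK}\label{app:coef}

\begin{proposition}\label{prop:coef}
For every architecture, $K(\rho)=\sum_{k\ge0}a_k\rho^k$ with $a_k\ge0$, and
\begin{equation}\label{eq:coef}
a_k=\big(c+(-1)^kc_-\big)b_k+\mathcal O(b_k/k)\qquad(k\ge1).
\end{equation}
Moreover $|c_-|\le c$. The inequality is strict if $c>0$ and the architecture is not exceptional.
\end{proposition}

\begin{proof}
Let $\phi_l=A_l/q_l$, and let $g_l,\dot g_l$ be the dual functions of $\sigma_l$ at variance $q_{l-1}$. Then $G_l=g_l(\phi_{l-1})$, $\dot G_l=\dot g_l(\phi_{l-1})$ and
\begin{equation}\label{eq:Arec}
A_l=g_l(\phi_{l-1})+\alpha_lq_{l-1}\phi_{l-1}+\text{a nonnegative constant}.
\end{equation}
The constant vanishes if $\sigma_l$ is odd. By induction, all these functions and $K$ have nonnegative summable coefficients. By Lemma~\ref{lem:dual}, for $|z|\le1$,
\begin{equation}\label{eq:inside}
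|\phi_l(z)|<1\quad\text{unless }\phi_{l-1}(z)=1,\text{ or }\phi_{l-1}(z)=-1\text{ and }\sigma_l\text{ is odd}.
\end{equation}
We study $K$ at $z=e^{\iu\vartheta}$ for $0\le\vartheta\le\pi$. For $0<\vartheta<\pi$, the functions $g_1$ and $\dot g_1$ are smooth in $\vartheta$, and later layers are evaluated inside the open disc. So $K$ is $C^\infty$ there.

\paragraph{Expansion at $z=1$.}
Let $\omega=\sqrt{2-2z}$, with the principal branch. It equals $\sqrt\vartheta$ times a smooth nonvanishing function of $\vartheta$. We write $O_*(\omega^j)$ for $\omega^j$ times a $C^\infty$ function of $\sqrt\vartheta$ on some interval $[0,\epsilon)$. The symbol $*$ stands for a real constant that may change at each occurrence. Put $\chi_l=P_l/q_l$ and $\omega_l=\sqrt{2-2\phi_l}$. We claim that
\begin{equation}\label{eq:omega}
\omega_l=\sqrt{\chi_l}\,\omega+*\,\omega^2+O_*(\omega^3).
\end{equation}
This is trivial for $l=0$. Assume it for $l-1$. Then
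\begin{align}
\dot G_l&=s_l-\frac{J_l^2}{\pi}\,\omega_{l-1}+*\,\omega_{l-1}^2+O_*(\omega^3),\label{eq:Gdot}\\
G_l&=G_l(1)-\frac{q_{l-1}s_l}{2}\,\omega_{l-1}^2+*\,\omega_{l-1}^3+O_*(\omega^4).\label{eq:G}
\end{align}
Indeed, write $w=1-u^2/2$. If $J_l>0$, then $\arccos w=2\arcsin(u/2)$ and $\frac{d}{du}g_l=-q_{l-1}u\,\dot g_l$, so both functions are real power series in $u$ with these first terms. If $J_l=0$, use Taylor's formula at $w=1$, whose remainder is $(w-1)^2$ times a $C^\infty$ function on the closed disc. Now \eqref{eq:Arec} and \eqref{eq:G} give
\[
2-2\phi_l=\frac{(s_l+\alpha_l)q_{l-1}\chi_{l-1}}{q_l}\,\omega^2\big(1+*\,\omega+O_*(\omega^2)\big).
\]
The leading constant is $\chi_l$. Since $\arg\omega\to-\pi/4$, taking principal square roots proves \eqref{eq:omega}.

By \eqref{eq:K}, $K$ is a polynomial in the $B_l$ and the $\dot G_l$, with
\begin{equation}\label{eq:partial}
\frac{\partial K}{\partial\dot G_l}=K_{l-1}\prod_{p>l}(\dot G_p+\alpha_p).
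\end{equation}
No $B_l$ has a term linear in $\omega$. Hence \eqref{eq:omega}, \eqref{eq:Gdot} and \eqref{eq:partial} give, with $c$ as in \eqref{eq:score},
\begin{equation}\label{eq:plus}
K=K(1)-c\,\omega+*\,\omega^2+O_*(\omega^3).
\end{equation}

\paragraph{Expansion at $z=-1$.}
Let $\tilde\omega=\sqrt{2+2z}$, and use $O_*$ with $\sqrt{\pi-\vartheta}$ in place of $\sqrt\vartheta$. We claim that
\begin{equation}\label{eq:minus}
K=K(-1)-c_-\tilde\omega+*\,\tilde\omega^2+O_*(\tilde\omega^3).
\end{equation}
If all activations are odd, then $K$ is $C^\infty$ on the closed disc and the claim is clear. Otherwise let $j$ be as in Definition~\ref{def:score}. For $l<j$, the functions $\phi_l$, $B_l$ and $K_l$ are odd, $\dot G_l$ is even, and all are $C^\infty$ on the closed disc. By \eqref{eq:omega} and symmetry,
\[
u:=\sqrt{2+2\phi_{j-1}}=\sqrt{\chi_{j-1}}\,\tilde\omega+*\,\tilde\omega^2+O_*(\tilde\omega^3).
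\]
Using $\arccos(-1+u^2/2)=\pi-2\arcsin(u/2)$, we obtain as before
\[
\dot G_j=\dot G_j(-1)+\frac{J_j^2}{\pi}\sqrt{\chi_{j-1}}\,\tilde\omega+*\,\tilde\omega^2+O_*(\tilde\omega^3),
\]
while $G_j$ and $A_j$ have the form $*+*\,\tilde\omega^2+O_*(\tilde\omega^3)$. By \eqref{eq:inside}, $|\phi_l(-1)|<1$ for $l\ge j$. So for $l>j$ the functions $A_l$, $G_l$ and $\dot G_l$ are analytic functions of $\phi_j$ with real coefficients, and they too have no linear term. Now \eqref{eq:partial} and $K_{j-1}(-1)=-T_{j-1}$ give \eqref{eq:minus}.

For $p>j$ we have $|\dot G_p(-1)|<s_p$, because $|\phi_{p-1}(-1)|<1$ and $\dot g_p$ is not constant. Thus $|c_-|$ is at most the $j$-th term of \eqref{eq:score}, and strictly smaller if $j<n$ and $J_j>0$. If $J_j=0$, then $c_-=0$. This proves the claims on $|c_-|$.

\paragraph{Coefficients.}
Let $r=K+c\,\omega+c_-\tilde\omega$. By \eqref{eq:b}, its $k$-th Taylor coefficient is $r_k=a_k-(c+(-1)^kc_-)b_k$ for $k\ge1$. Regard $r$ as a function of $\vartheta$. Since $\tilde\omega^2=4-\omega^2$, \eqref{eq:plus} gives $r=*+*\,\omega^2+O_*(\omega^3)$ near $\vartheta=0$. As $\omega^2=-2\iu\vartheta+\mathcal O(\vartheta^2)$, the derivative $r'(0+)$ is purely imaginary. From $r(-\vartheta)=\overline{r(\vartheta)}$ we get $r'(0-)=r'(0+)$. The same holds at $\pi$ by \eqref{eq:minus}. So $r$ is $C^1$ on the circle, and differentiating the remainders gives
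\[
|r''(\vartheta)|\le C|\sin\vartheta|^{-1/2},\qquad |r'''(\vartheta)|\le C|\sin\vartheta|^{-3/2}.
\]
Two integrations by parts give $r_k=-(2\pi k^2)^{-1}\int_{-\pi}^{\pi}r''(\vartheta)e^{-\iu k\vartheta}\,d\vartheta$. The region $|\sin\vartheta|\le1/k$ contributes $\mathcal O(k^{-1/2})$ to the integral. After one more integration by parts, so does its complement. Hence $r_k=\mathcal O(k^{-5/2})=\mathcal O(b_k/k)$.
\end{proof}

\section{The Laplace kernel and the distance matrix}\label{app:laplace}

For an integer $p\ge1$ and a real $t\ge\sqrt{6p}$, define
\[
H(\rho)=\frac1t\,\rho^{p}\,e^{-t\sqrt{2-2\rho}}=\sum_{k\ge0}h_k\rho^k,\qquad
\bm H=[H(\langle\bm x_i,\bm x_j\rangle)]_{i,j}.
\]

\begin{lemma}\label{lem:H}
We have $h_k\ge0$ for all $k$, and $h_k=0$ for $k<p$. For $k\ge1$,
\[
b_k-h_k\ \ge\ \frac{p}{k+p}\,b_k\ \ge\ \frac{b_k}{2k}.
\]
\end{lemma}

\begin{proof}
Let $\xi_a$ be a Gamma variable of shape $a$ and unit scale, so that $\sqrt{2\pi}\,b_k=\E[\xi_{k+1}^{-3/2}]$. The Laplace transform of the L\'evy distribution reads
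\[
\frac1te^{-t\sqrt{2-2\rho}}=\frac1{\sqrt{2\pi}}\int_0^\infty s^{-3/2}e^{-t^2/(2s)}e^{-s(1-\rho)}\,ds .
\]
Expanding $e^{s\rho}$ gives $\sqrt{2\pi}\,h_{p+j}=\E[\xi_{j+1}^{-3/2}e^{-t^2/(2\xi_{j+1})}]$ for $j\ge0$. We have $e^{t^2/(2s)}\ge e^{3p/s}\ge(1+2p/s)^{3/2}$. Moreover, $\xi_{j+1+2p}$ has the law of $\xi_{j+1}$ plus an independent variable of mean $2p$. By Jensen's inequality,
\[
\sqrt{2\pi}\,h_{p+j}\le\E[(\xi_{j+1}+2p)^{-3/2}]\le\E[\xi_{j+1+2p}^{-3/2}]=\sqrt{2\pi}\,b_{j+2p}.
\]
So $h_k\le b_{k+p}\le\frac{k}{k+p}b_k$ for all $k\ge1$. The last inequality of the lemma is $2kp\ge k+p$.
\end{proof}

The next lemma is the source of the uniformity in $N$ and $d$. Its proof combines integration by parts with the Cauchy--Schwarz inequality, as in the Cram\'er--Rao bound and the classical Bogoliubov inequality \citep{mermin}.

\begin{lemma}\label{lem:CR}
The matrix $\bm M=t\bm H$ is a positive definite correlation matrix, and
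\[
\bm H^{-1}\preceq\bm Q\circ\bm M+t\I .
\]
In particular, $\lmin(\bm H)\ge\Lambda/(1+t\Lambda)\ge\Lambda-t\Lambda^2$.
\end{lemma}

\begin{proof}
Let $\bm E=[e^{-tD_{jk}}]_{j,k}$. For $s>0$, let $\bm y$ be a centered Gaussian vector with covariance
\[
\bm\Sigma=-t\,\bm\Pi\bm D\bm\Pi+\frac{s}{N}\one\one^\top,\qquad\text{so that}\qquad
\bm\Sigma^{-1}=\frac1t\bm Q+\frac1{sN}\one\one^\top .
\]
Then $y_j-y_k$ has variance $2tD_{jk}$, so $U_j=e^{\iu y_j}$ satisfies $\E[\bar U_kU_j]=E_{jk}$. Hence $\bm E$ and $\bm M=\bm R_p\circ\bm E$ are correlation matrices.

Let $\partial_j=\partial/\partial y_j$. Its adjoint under the law of $\bm y$ is $\partial_j^*=(\bm\Sigma^{-1}\bm y)_j-\partial_j$, and $\partial_k\partial_j^*=\partial_j^*\partial_k+(\bm\Sigma^{-1})_{jk}$. Put $V_j=\partial_j^*U_j$. Then
\begin{align*}
\E[\bar U_kV_j]&=\E[(\partial_j\bar U_k)U_j]=-\iu\,1\{j=k\},\\
\E[\bar V_kV_j]&=\E[\bar U_k\,\partial_k\partial_j^*U_j]
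=\E[(\partial_j\bar U_k)(\partial_kU_j)]+(\bm\Sigma^{-1})_{jk}E_{jk}
=1\{j=k\}+(\bm\Sigma^{-1})_{jk}E_{jk}.
\end{align*}
The Gram matrix of the $2N$ variables $U_j/\sqrt t$ and $\iu\sqrt t\,V_j$ is positive semidefinite. Letting $s\to\infty$ gives
\[
\begin{pmatrix}\bm E/t&\I\\ \I&\bm Q\circ\bm E+t\I\end{pmatrix}\succeq\bm0 .
\]
Taking the Hadamard product with $\left(\begin{smallmatrix}\bm R_p&\bm R_p\\ \bm R_p&\bm R_p\end{smallmatrix}\right)\succeq\bm0$ gives
\[
\begin{pmatrix}\bm H&\I\\ \I&\bm Q\circ\bm M+t\I\end{pmatrix}\succeq\bm0 .
\]
This forces $\bm H\succ\bm0$, and the Schur complement gives the inequality. Finally, $\|\bm Q\circ\bm M\|\le\|\bm Q\|=1/\Lambda$ by \eqref{eq:BS}.
\end{proof}

The last lemma transfers such a bound to any matrix whose distance from $\bm H$ is controlled by that of $-\bm D$.

\begin{lemma}\label{lem:transfer}
Let $\bm F\succeq\bar{\bm H}\succ\bm0$ be symmetric matrices, let $\bm M$ be a correlation matrix, and let $\kappa\ge1$ and $\tau>0$. Suppose that
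\begin{enumerate}
\item[(a)] $\bar{\bm H}^{-1}\preceq\bm Q\circ\bm M+\tau\I$;
\item[(b)] $\bm F-\bar{\bm H}\preceq\kappa(-\bm D-\bar{\bm H})$ as quadratic forms on $\one^\perp$.
\end{enumerate}
Then every entry of $\bm F^{-1}-\bm Q$ has modulus at most $(1+\kappa)\tau$. With the eigenvalues of $\bm F$ in increasing order, $\sum_{j\le r}|1/\lambda_j(\bm F)-1/\Lambda_j|\le(1+\kappa)\tau r$ for all $r\le N$.
\end{lemma}

\begin{proof}
Let $\bm F_\kappa=(1-1/\kappa)\bar{\bm H}+\bm F/\kappa$. By (b), $\bm F_\kappa\preceq-\bm D$ on $\one^\perp$. So for every $\bm y$,
\[
\bm y^\top\bm Q\bm y=\max_{\bm v\perp\one}\big(2\bm v^\top\bm y+\bm v^\top\bm D\bm v\big)
\le\max_{\bm v}\big(2\bm v^\top\bm y-\bm v^\top\bm F_\kappa\bm v\big)=\bm y^\top\bm F_\kappa^{-1}\bm y .
\]
Matrix inversion is convex and order reversing, hence
\begin{equation}\label{eq:convex}
\bm Q\preceq(1-1/\kappa)\bar{\bm H}^{-1}+\bm F^{-1}/\kappa\preceq\bar{\bm H}^{-1}.
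\end{equation}
Put $\bm Y=\bar{\bm H}^{-1}-\bm Q$ and $\bm Y'=\bar{\bm H}^{-1}-\bm F^{-1}$. Both are positive semidefinite, and $\bm Y'\preceq\kappa\bm Y$ by \eqref{eq:convex}. By (a), $Y_{ii}\le\tau$. Therefore $|Y_{ij}|\le\tau$ and $|Y'_{ij}|\le\kappa\tau$. Since $\bm F^{-1}-\bm Q=\bm Y-\bm Y'$, the first claim follows.

Let $u_j$, $v_j$ and $w_j$ be the eigenvalues of $\bm Q$, $\bm F^{-1}$ and $\bar{\bm H}^{-1}$ in decreasing order. Then $u_j\le w_j$ and $v_j\le w_j$. By (a) and \eqref{eq:BS}, $\sum_{j\le r}(w_j-u_j)\le\tau r$. Applying $S_r$ to \eqref{eq:convex} and using its convexity gives $\sum_{j\le r}(w_j-v_j)\le\kappa\sum_{j\le r}(w_j-u_j)$. The second claim follows from $|v_j-u_j|\le(w_j-u_j)+(w_j-v_j)$.
\end{proof}

\section{The minimum eigenvalue and the inverse of NTK}\label{app:main}

\subsection{Comparison of coefficients}

Suppose that $c>0$. Put $\bm F=\bm K/c$, $\theta=c_-/c\in[-1,1]$ and $\beta_k=1+(-1)^k\theta\in[0,2]$. Let $\beta$ be the least \emph{positive} value of $\beta_k$. By Proposition~\ref{prop:coef}, there is $C_0$ with $|a_k/c-\beta_kb_k|\le C_0b_k/k$ for $k\ge1$. Fix a positive integer $p\ge2C_0/\beta$, and let $\kappa=2+2C_0$. These numbers depend only on the architecture.

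\begin{lemma}\label{lem:sandwich}
Let $t\ge\sqrt{6p}$ and $\bm H^-=[H(-\langle\bm x_i,\bm x_j\rangle)]_{i,j}$. Then $a_k/c\ge\beta_kh_k$ for all $k\ge0$, so that $\bm F-\bm H-\theta\bm H^-\succeq\bm0$. Moreover,
\[
\bm F-\bm H-\theta\bm H^-\preceq\kappa(-\bm D-\bm H)\qquad\text{on }\one^\perp .
\]
\end{lemma}

\begin{proof}
The matrix $\bm F-\bm H-\theta\bm H^-$ equals $\sum_k(a_k/c-\beta_kh_k)\bm R_k$. If $k<p$ or $\beta_k=0$, the coefficient is $a_k/c\ge0$. Otherwise $k+p\le2k$, and Lemma~\ref{lem:H} gives
\[
\frac{a_k}{c}-\beta_kh_k\ge\beta_k(b_k-h_k)-\frac{C_0b_k}{k}\ge\Big(\frac{\beta p}{2}-C_0\Big)\frac{b_k}{k}\ge0 .
\]
For $k\ge1$, the same lemma gives $a_k/c-\beta_kh_k\le2(b_k-h_k)+C_0b_k/k\le\kappa(b_k-h_k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:min}}

\begin{proof}
The inequality $|c_-|\le c$ is part of Proposition~\ref{prop:coef}.

\paragraph{Lower bound.}
If $c=|c_-|$, the bound follows from $\bm K\succeq\bm0$. Otherwise take $t=\sqrt{6p}$. Lemma~\ref{lem:sandwich} gives $a_k\ge(c-|c_-|)h_k$. Hence $\bm K\succeq(c-|c_-|)\bm H$, and Lemma~\ref{lem:CR} applies.

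\paragraph{Upper bound.}
Here $c=0$ is allowed, and we use $H$ with $p=1$ and $t=\sqrt6$. Let $\bm v\perp\one$ be a unit vector with $-\bm v^\top\bm D\bm v=\Lambda$, and let $e_k=\bm v^\top\bm R_k\bm v\ge0$. Then $e_0=0$ and $\sum_{k\ge1}b_ke_k=\Lambda$. By Lemmas~\ref{lem:H} and~\ref{lem:CR},
\begin{equation}\label{eq:low}
\sum_{k\ge1}\frac{b_ke_k}{2k}\le\sum_{k\ge1}(b_k-h_k)e_k=\Lambda-\bm v^\top\bm H\bm v\le\sqrt6\,\Lambda^2 .
\end{equation}
To remove the alternating term of \eqref{eq:coef}, consider $\bm K'=\bm K\circ\frac12(\bm R_0+\bm R_1)$. For $k\ge1$ its $k$-th coefficient is $\frac12(a_k+a_{k-1})=cb_k+\mathcal O(b_k/k)$, because $b_{k+1}/b_k=1+\mathcal O(1/k)$. By \eqref{eq:BS} and \eqref{eq:low},
\[
\lmin(\bm K)\le\lmin(\bm K')\le\bm v^\top\bm K'\bm v\le c\Lambda+C\Lambda^2 .
\]

\paragraph{Sharpness.}
By \eqref{eq:coef}, the function $K(\rho)+c\sqrt{2-2\rho}+c_-\sqrt{2+2\rho}$ is Lipschitz on $[-1,1]$. For $\rho=1-\delta^2/2$ this gives
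\begin{equation}\label{eq:ends}
K(1)-K(\rho)=c\delta+\mathcal O(\delta^2),\qquad K(-1)-K(-\rho)=c_-\delta+\mathcal O(\delta^2).
\end{equation}
Two inputs $\bm x,\bm x'$ at distance $\delta\to0$ have $\Lambda=\delta$ and $\lmin(\bm K)=c\delta+\mathcal O(\delta^2)$. For the four inputs $(\bm x,\bm x',-\bm x,-\bm x')$, the vectors $(1,-1,\pm1,\mp1)$ are eigenvectors of $-\bm D$ with eigenvalues $\delta+\mathcal O(\delta^2)$. They are eigenvectors of $\bm K$ with eigenvalues $(c\pm c_-)\delta+\mathcal O(\delta^2)$. The remaining eigenvalue of $-\bm D$ on $\one^\perp$ tends to $4$. So $\Lambda=\delta+\mathcal O(\delta^2)$ and $\lmin(\bm K)\le(c-|c_-|)\Lambda+\mathcal O(\Lambda^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inv}}

\begin{proof}
Since $\bm K=c\bm F$, it suffices to verify the hypotheses of Lemma~\ref{lem:transfer} with $\tau=\mathcal O(\mathcal E)$. If $\theta=0$, take $\bar{\bm H}=\bm H$ and $\tau=t=\sqrt{6p}$, and use Lemmas~\ref{lem:CR} and~\ref{lem:sandwich}.

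Now let $\theta\ne0$. For a non-exceptional architecture put $\gamma=1-|\theta|>0$. For an exceptional one put $\gamma=1$, and read $\Delta_0$ for $\Delta$ throughout. Set
\[
t=\max\Big\{\sqrt{6p},\ \frac2\Delta\log\frac{24N}{\gamma\Lambda^2}\Big\},\qquad
\zeta=\frac Nt\,e^{-t\Delta/2},\qquad
\lambda=\frac{\Lambda}{1+t\Lambda}.
\]
Since $\Lambda\le2\le N$ and $\Delta\le2$, we have $t=\mathcal O(\mathcal E)$. Also $\zeta\le\gamma\Lambda^2/(24t)$ and $\lambda\ge\Lambda/(3t)$, so
\begin{equation}\label{eq:zeta}
\zeta\le\gamma\lambda/4,\qquad \zeta/\lambda^2\le\gamma t .
\end{equation}

\paragraph{Localizing the antipodal term.}
Call $i$ and $j$ \emph{partners} if $\|\bm x_i+\bm x_j\|<\Delta/2$. Let $\mathcal B$ be the set of indices that have a partner, and let $\bm P$ be the coordinate projection onto $\mathcal B$. In the exceptional case $\mathcal B$ is empty. By the definition of $\Delta$, an input indexed by $\mathcal B$ is at distance at least $\Delta$ from every other input. Two partners of the same index would lie in $\mathcal B$ and be closer than $\Delta$, so partners are unique.

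We have $|H^-_{ij}|\le e^{-t\|\bm x_i+\bm x_j\|}/t$. The entries of $\bm H^-$ between partners form a matrix of norm at most $1/t$, supported on $\mathcal B\times\mathcal B$. The other entries form a matrix of norm at most $\zeta$. Hence
\[
-\bm T\preceq\theta\bm H^-\preceq\bm T,\qquad\text{where }\bm T=\frac{|\theta|}{t}\bm P+\zeta\I .
\]
Let $\bar{\bm H}=\bm H-\bm T$. By Lemma~\ref{lem:sandwich}, $\bm F-\bar{\bm H}=(\bm F-\bm H-\theta\bm H^-)+(\bm T+\theta\bm H^-)\succeq\bm0$. As $\kappa\ge2$, on $\one^\perp$ we have
\[
\bm F-\bar{\bm H}\preceq\kappa(-\bm D-\bm H)+2\bm T\preceq\kappa(-\bm D-\bar{\bm H}).
\]
This is hypothesis (b).

\paragraph{Bounding $\bar{\bm H}^{-1}$.}
Let $\bm H_0$ be $\bm H$ with the off-diagonal entries in the rows and columns of $\mathcal B$ set to zero. These entries have modulus at most $e^{-t\Delta}/t$, so $\|\bm H-\bm H_0\|\le\zeta$. The diagonal blocks of $\bm H_0$ are principal submatrices of $\bm H$, so $\bm H_0\succeq\lambda\I$ by Lemma~\ref{lem:CR}. On $\mathcal B$, the matrix $\bm H_0$ equals $\I/t$. Therefore $\bar{\bm H}_0=\bm H_0-|\theta|\bm P/t$ satisfies
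\[
\bar{\bm H}_0\succeq\gamma\lambda\I,\qquad
\|\bar{\bm H}_0^{-1}-\bm H_0^{-1}\|\le t/\gamma,\qquad
\|\bar{\bm H}-\bar{\bm H}_0\|\le2\zeta .
\]
By \eqref{eq:zeta}, $\bar{\bm H}\succeq\frac12\gamma\lambda\I\succ\bm0$. We apply $\|\bm A^{-1}-\bm B^{-1}\|\le\|\bm A^{-1}\|\,\|\bm B^{-1}\|\,\|\bm A-\bm B\|$ to the pairs $(\bar{\bm H},\bar{\bm H}_0)$ and $(\bm H_0,\bm H)$, and obtain
\[
\|\bar{\bm H}^{-1}-\bm H^{-1}\|\le\frac{4\zeta}{\gamma^2\lambda^2}+\frac t\gamma+\frac{\zeta}{\lambda^2}\le\frac{6t}{\gamma}.
\]
With Lemma~\ref{lem:CR}, hypothesis (a) holds for $\tau=7t/\gamma=\mathcal O(\mathcal E)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rank}}

\begin{proof}
Write $\varepsilon=\varepsilon(X)$, and note that $\Lambda\le2\varepsilon$. Theorem~\ref{thm:min} gives $\lmin(\bm K)/\Lambda\le c+C\varepsilon$ for every architecture. For a non-exceptional architecture with $c>0$, \eqref{eq:spec} with $r=1$ gives $\Lambda/\lmin(\bm K)\le1/c+C\varepsilon$. Hence $\lmin(\bm K)/\Lambda\ge c-Cc^2\varepsilon$. For $c=0$ the lower bound is trivial. The exceptional case is the same with $\Delta_0\le\Delta$. There are finitely many architectures of depth $L$, so one constant serves for all of them, and distinct scores differ by at least a fixed amount. This gives $\varepsilon_0$.

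The function $u\mapsto u\log(eN/u)$ increases on $(0,N]$, so $\varepsilon\le\delta\log(eN/\delta)/\Delta$. Item~1 follows from $\Delta\ge\Delta_0\ge\sqrt2$.

For item~2, partition the sphere into $n_u=\mathcal O(u^{1-d})$ cells of diameter at most $u<1$. The probability that all inputs fall into different cells is largest when the cells have equal mass, and is then at most $\exp(-N(N-1)/(2n_u))$. Thus $\delta=\mathcal O(N^{-2/(d-1)})$ in probability. If $\Delta\le u<1$, the minimum defining $\Delta$ is attained at three distinct indices, so $\mathbb P(\Delta\le u)=\mathcal O(N^3u^{2d-2})$. Thus $1/\Delta=\mathcal O(N^{3/(2d-2)})$ in probability, and the claim follows.
\end{proof}

\subsection{Two examples}\label{app:sharp}

\paragraph{The form of Theorem~\ref{thm:inv}.}
Take two hidden ReLU layers without skip connections, so that $c=3/\pi$. Each of the three terms of $K=G_2+G_1\dot G_2+\rho\,\dot G_1\dot G_2$ has linear coefficient at least $\dot G_1(0)\dot G_2(0)\ge1/4$. Hence $a_1\ge3/4>3/(\pi\sqrt2)=cb_1$.

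Let $\bm e_0,\dots,\bm e_r$ be orthonormal, and take the $N=2r$ inputs $\bm x_i^\pm=\sqrt{1-r^{-2}}\,\bm e_i\pm r^{-1}\bm e_0$ for $1\le i\le r$. For any kernel $\Phi(\rho)$, the vector with entry $\pm1$ at $\bm x_i^\pm$ is an eigenvector, with eigenvalue
\[
\Phi(1)-\Phi(1-2r^{-2})+(r-1)\big(\Phi(r^{-2})-\Phi(-r^{-2})\big).
\]
The other $r-1$ eigenvectors that are odd within each pair have the same eigenvalue with $-1$ in place of $r-1$. For $\bm K$, and for $-\bm D$ on $\one^\perp$, the remaining eigenvalues are bounded away from zero as $r\to\infty$. By \eqref{eq:ends},
\[
\lambda_r=\frac{2(c+a_1)}{r}+\mathcal O(r^{-2}),\qquad
c\Lambda_r=\frac{2(c+cb_1)}{r}+\mathcal O(r^{-2}),\qquad
\Lambda=\frac2r+\mathcal O(r^{-2}).
\]
So $|1/\lambda_r-1/(c\Lambda_r)|=\Theta(N)$. The two eigenvalues share their eigenvector, so $\|\bm K^{-1}-\bm Q/c\|=\Omega(N)$. Yet $\Delta\ge1$ and $\mathcal E=\mathcal O(\log N)$.

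\paragraph{The ranking depends on the data in general.}
On orthonormal inputs, $\lmin(\bm K)=K(1)-K(0)$. For $(\mathrm{Tanh},\mathrm{Tanh})$ with $\alpha_2=1$, we have $K(0)=0$ and $K(1)\ge s_1=2\E[\cosh^{-4}Z]\ge2\E[e^{-2Z^2}]=2/\sqrt5$. For $(\mathrm{ReLU},\mathrm{Sigmoid})$ with $\alpha_2=0$, we have $K(1)=q_2+2s_2\le3/8$, since Sigmoid is $\frac14$-Lipschitz and vanishes at $0$. So the first architecture wins on these inputs. Its score is $0$ and the score of the second is positive, so it loses whenever $\varepsilon(X)\le\varepsilon_0$.

\section{Optimal activations and skip connections}\label{app:search}

\subsection{Proof of Theorem~\ref{thm:act}}

\begin{proof}
By homogeneity, $G_l(1)=s_lq_{l-1}$. Hence $q_l=P_l=s_1\cdots s_l$, and \eqref{eq:K} gives $T_l=(l+1)P_l$. Substituting into \eqref{eq:score} gives \eqref{eq:plain}.

The ratio $J_l^2/s_l$ is $1$ for ReLU and $1-2\eta/(1+\eta^2)$ for LeakyReLU. Among architectures with $j$ LeakyReLU layers, the product $s_1\cdots s_n$ is fixed, so the unique best one places these layers first. Its score is
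\[
c^{(j)}=\frac{(1+\eta^2)^j}{2\pi}\Big(L(L-1)-\frac{2\eta}{1+\eta^2}\,j(j+1)\Big).
\]
For $1\le j\le n$,
\[
c^{(j)}-c^{(j-1)}=\frac{\eta(1+\eta^2)^{j-2}}{2\pi}\Big(\eta(1+\eta^2)L(L-1)-2j\big(2+\eta^2(j+1)\big)\Big).
\]
The bracket is strictly decreasing in $j$, which gives the maximizer and its uniqueness. At $j=1$ the bracket is $(1+\eta^2)(\eta L(L-1)-4)$. At $j=n$ it is $n(\eta(1-\eta)^2L-4)$. This gives the two criteria. Finally, $\eta(1-\eta)^2\le4/27$ on $(0,1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:skip}}

\begin{proof}
For part~1 we have $s_l=J_l=1$, $G_l(1)=q_{l-1}$, and $P_n=2^k$ for both placements. Put $w_l=1/(1+\alpha_l)=P_{l-1}/P_l$, $w_0=1$, $u_l=q_l/P_l$ and $v_l=B_l(1)/P_l$. Then \eqref{eq:K} and \eqref{eq:score} give
\begin{equation}\label{eq:skipscore}
\frac{\pi c}{P_n}=\sum_{l=1}^{n}\frac{w_l}{\sqrt{u_{l-1}}}\Big(v_{l-1}+\sum_{j=1}^{l-1}w_jv_{j-1}\Big).
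\end{equation}

\paragraph{Version (Z).}
Here $u_l=1$ and $v_l=w_l$. Since $w_j\ne w_{j-1}$ for at most two indices, \eqref{eq:skipscore} equals $\sum_{j<l}w_j^2w_l+\mathcal O(k)$. Up to $\mathcal O(k)$, pairs of skipped layers contribute $k^2/16$ and pairs of plain layers contribute $k^2/2$. Mixed pairs contribute $k^2/4$ for the early placement and $k^2/2$ for the late one. The totals are $13k^2/16$ and $17k^2/16$.

\paragraph{Version (N).}
Here $v_l=u_l$ and $\mu_l=\sqrt{q_{l-1}/\pi}$. A plain layer has $u_l=u_{l-1}$ and $\nu_l/\sqrt{q_l}=1/\sqrt\pi$. A skipped layer has
\[
\frac{u_l}{u_{l-1}}=1+\frac{\nu_{l-1}}{\sqrt{\pi q_{l-1}}}.
\]
By induction $\nu_l^2\le q_l$, and hence $q_l\le4q_{l-1}$. Since $\nu_l\ge\mu_l$, we get $\nu_l/\sqrt{q_l}\ge1/(2\sqrt\pi)$ for $l\ge1$. So the displayed ratio lies in $[1+\frac1{2\pi},2]$. In both placements the block of skips follows a plain layer, so by homogeneity the $k$ ratios are the same. Their product $u_\star$ is at least $(1+\frac1{2\pi})^k$.

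In the early placement, the first $k+1$ terms of \eqref{eq:skipscore} are $\Theta(\sqrt{u_{l-1}})$, and they sum to $\Theta(\sqrt{u_\star})$ by geometric growth. The term $l=k+1+i$ is $\Theta(i\sqrt{u_\star})$ for $1\le i\le k$. The total is $\Theta(k^2\sqrt{u_\star})$.

In the late placement, the first $k+1$ terms sum to $\Theta(k^2)$. Each later term is $\Theta((u_{l-1}+k)/\sqrt{u_{l-1}})$, and these sum to $\Theta(\sqrt{u_\star}+k)$. Since $u_\star$ grows exponentially, the total is $\Theta(\sqrt{u_\star})$. This proves part~1.

\paragraph{Part 2.}
Only the term $l=2$ of \eqref{eq:score} is nonzero, so $c=\pi^{-1}\sqrt{P_1/q_1}\,T_1\,(s_3+\alpha_3)$. Since $\nu_1=0$, both versions give $q_2=(1+\alpha_2)q_1$. The only quantity that depends on $\alpha_2$ is $s_3=2\E[\cosh^{-4}(\sqrt{q_2}Z)]$, and it is strictly decreasing in $q_2$.
\end{proof}

\end{document}
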